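\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks[1]

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Vh}{V_{\mathrm{h}}}
\newcommand{\Ncr}{N_{\mathrm{cr}}}
\newcommand{\Nin}{N_{\mathrm{in}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The critical window for probing a planted clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clique of size $k$ is planted in $G(n,1/2)$, and the graph can be inspected only through adaptive edge queries. R\'acz and Schiffer found, up to logarithmic factors, how many queries it takes to detect the clique and to recover it. We determine both quantities beyond their leading constants, for all $(2+\eps)\log_2 n \le k = o(n)$.

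Let $\ell = \log_2(n/k)$ and $\sigma^2 = 2\ell(1-2\ell/k)$. With $q(x) = 2(n/k)^2(\ell^2 + x\ell\sigma)$ adaptive queries, the optimal risk of detection tends to $1-\Phi(x)$, where $\Phi$ is the standard normal distribution function. A nonadaptive test attains this limit. Finding the clique with probability $\Phi(x)+o(1)$ takes an additional $2n + \frac{k}{2}\log_2 n + \frac{k\ell}{4\ln 2} + o(k\log n)$ queries. In particular, for $k \le n^{2/3}$ the optimal probability of recovery with $2n+q(x)$ queries tends to $\Phi(x)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The planted clique problem asks for a clique that has been hidden in a random graph~\cite{Jer92,Kuc95,AKS98}. Most work on it concerns running time. R\'acz and Schiffer~\cite{RS20} asked instead how much of the graph has to be examined when computation is free. They showed that, up to logarithmic factors, the answer is $n^2/k^2$ pairs of vertices for detection and $n^2/k^2+n$ pairs for recovery, and they asked for bounds that match up to constants. Here we answer a finer question: we locate the critical window around the detection threshold, compute the optimal error inside it, and determine the additional cost of recovery.

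The model is that of~\cite{RS20}. A graph $G$ on $[n] = \{1,\dots,n\}$ is drawn according to one of two hypotheses,
\[
H_0: G \sim G(n,1/2), \qquad\qquad H_1: G \sim G(n,1/2,k),
\]
with laws $\p_0$ and $\p_1$. Under $H_0$ the pairs of vertices are edges independently with probability $1/2$. Under $H_1$ we also add all edges inside a uniformly random $k$-set $K$. A \emph{query} reveals whether one pair is an edge. An algorithm may be randomized, may base each query on all earlier answers, and has unlimited computing time. A test $\cA$ outputs $0$ or $1$, and its \emph{risk} is $R(\cA) := \p_0(\cA=1)+\p_1(\cA=0)$. An estimator outputs a set $\wh K$, and it succeeds if $\wh K = K$.

We write $\log$ for the logarithm in base $2$ and $\ln$ for the natural one. Throughout, $n\to\infty$ and
\begin{equation}\label{eq:range}
(2+\eps)\log n \le k = o(n)
\end{equation}
for a constant $\eps>0$. We set
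\[
p := \frac kn, \qquad \ell := \log\frac nk, \qquad \sigma^2 := 2\ell\Big(1-\frac{2\ell}{k}\Big), \qquad
q(x) := \Big\lfloor \frac{2n^2}{k^2}\big(\ell^2 + x\ell\sigma\big)\Big\rfloor .
\]
By~\eqref{eq:range} we have $\ell\to\infty$ and $\sigma = \Theta(\sqrt\ell)$. Changing $x$ by a constant therefore changes $q(x)$ by an amount of order
\[
\rho := (n/k)^2\,\ell^{3/2}.
\]
Our first theorem shows that $\rho$ is the width of the critical window for detection, and that adaptivity gives no advantage anywhere in this window. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[The critical window for detection]\label{thm:det}
Assume~\eqref{eq:range} and fix $x\in\mathbb R$.
\begin{enumerate}[(a)]
\item\label{det:lb} Every test $\cA$ that makes at most $q(x)$ adaptive queries satisfies
\[
\p_1(\cA=0) \ge (1-\Phi(x))\,\p_0(\cA=0) - o(1).
\]
In particular, $R(\cA)\ge 1-\Phi(x)-o(1)$.
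\item\label{det:ub} There is a test $\cA$ that makes at most $q(x)$ nonadaptive queries and satisfies $\p_0(\cA=1)=o(1)$ and $\p_1(\cA=0)\le 1-\Phi(x)+o(1)$.
\end{enumerate}
\end{theorem}

Our second theorem shows that recovery costs as much as detection, plus
\[
\Delta := 2n + \frac k2\log n + \frac{k}{4\ln 2}\log\frac nk .
\]

\begin{theorem}[The additional cost of recovery]\label{thm:rec}
Assume~\eqref{eq:range} and fix $x\in\mathbb R$ and $\eta>0$.
\begin{enumerate}[(a)]
\item\label{rec:lb} Every estimator that makes at most $q(x)+\Delta-\eta k\log n$ adaptive queries satisfies $\p_1(\wh K=K)\le\Phi(x)+o(1)$.
\item\label{rec:ub} There is an estimator that makes at most $q(x)+\Delta+\eta k\log n$ adaptive queries and satisfies $\p_1(\wh K=K)\ge\Phi(x)-o(1)$.
\end{enumerate}
\end{theorem}

Informally, the three terms of $\Delta$ arise as follows. Discarding a vertex outside $K$ takes two queries on average. Confirming a vertex of $K$ takes $\log n$ queries, and a query inside $K$ serves both of its endpoints. The last term is the price of doing both at once: most vertices are discarded because of a single non-edge, whose other endpoint has not yet been confirmed.

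We have $k\log n=o(\rho)$ when $k\le n^{2/3}$, and $q(x)=o(k)$ when $k=n^\gamma$ with $\gamma>2/3$. Theorem~\ref{thm:rec} thus gives the following description of the two regimes.

\begin{corollary}[Two regimes for recovery]\label{cor:regimes}
Assume~\eqref{eq:range}.
\begin{enumerate}[(a)]
\item If $k\le n^{2/3}$, then the optimal probability of finding $K$ with $2n+q(x)$ queries tends to $\Phi(x)$.
\item If $k=\lfloor n^\gamma\rfloor$ with $\gamma\in(2/3,1)$, then the optimal probability of finding $K$ with $2n+ck\log n$ queries tends to $0$ for $c<c_\gamma$ and to $1$ for $c>c_\gamma$, where $c_\gamma := \frac12+\frac{1-\gamma}{4\ln 2}$.
\end{enumerate}
\end{corollary}

Some questions remain open. In the second regime we show that the window has width $o(k\log n)$, but we do not find its order or its shape. Our recovery algorithms are highly sequential, and we do not know how many rounds are needed to match them. One may also ask for the critical window when a dense subgraph is planted in place of a clique.

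The introduction continues with motivation and earlier work. Section~\ref{sec:alg} contains the algorithms, which prove part (b) of both theorems. Section~\ref{sec:lb} contains the proofs of part (a).

\subsection{Motivation}

When each query is an experiment, one wants to know the budget that a prescribed error probability requires. A first-order threshold does not depend on the error probability, so it cannot tell us this. Moreover, the correction is not small here: the relative width of the window is of order $1/\sqrt{\log(n/k)}$, which decays very slowly.

The window is also where one might expect a sophisticated strategy to pay off. The natural test queries all pairs in a sample of vertices, and it fails when the sample happens to contain too few vertices of $K$. An algorithm could try to notice this early and move elsewhere. It could also spread its queries unevenly, to raise or lower the fluctuations. Theorem~\ref{thm:det} shows that no such strategy improves the limiting risk.

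\subsection{Related work}

R\'acz and Schiffer~\cite{RS20} proved that $o(n^2/k^2)$ queries do not suffice for detection and that $o(n^2/k^2+n)$ do not suffice for recovery. Their algorithms use $(2+o(1))(n/k)^2\log^2 n$ queries for detection and a further $(1+o(1))n\log n$ for recovery.

The closest later result is due to Huleihel, Mazumdar, and Pal~\cite[Theorem~1]{HMP}, who treat planted dense subgraphs. For cliques, their theorem places the nonadaptive detection threshold at $(2+o(1))(n/k)^2\ell^2$. For adaptive tests, it states that the risk exceeds $1-\delta$ below $(2-\eps)\delta(n/k)^2\ell^2$ queries. Theorem~\ref{thm:det} removes the factor $\delta$. It also gives the second-order term and the limiting risk, which to our knowledge are new even for nonadaptive tests. The test in Theorem~\ref{thm:det}\eqref{det:ub} is the one from~\cite{RS20,HMP}, with the sample size tuned more finely; our contribution to detection is the lower bound.

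Huleihel~\cite{Hul26} studies nonadaptive detection of general planted subgraphs, with bounds that match up to polylogarithmic factors for several families. Sublinear running time is the subject of~\cite{MAC20,MVW24}. The search for large cliques in $G(n,1/2)$ with few queries was introduced in~\cite{FGNRT20}, studied further in~\cite{ABHM21}, and recently resolved by Roy Choudhury and Rao~\cite{RR26}.

Several ingredients of our proofs come from earlier work. Growing a clique found in a sample is the recovery method of~\cite{RS20}. Revealing whether a query lies inside the planted set, as we do in Lemma~\ref{lem:moments}, is their pair query device. Truncating a likelihood ratio before taking moments is standard in detection problems; see~\cite{BI13,AV14}. Relabeling vertices by first appearance and separating them by query degree are also used in~\cite{RR26}. The last step of Lemma~\ref{lem:typical} imitates the counting lemma for the cut norm~\cite{Lov12}.

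\section{Algorithms}\label{sec:alg}

We analyze the sampling test in Section~\ref{sec:alg_det}, and in Section~\ref{sec:alg_rec} we grow the clique that it finds into all of $K$.

``With high probability'' means with probability $1-o(1)$. We write $X=O_P(y)$ if $X/y$ is bounded in probability, and $X=o_P(y)$ if $X/y\to0$ in probability. For a fixed $U\subseteq[n]$, the variable $X=|K\cap U|$ is hypergeometric, and so it has the law of a sum of independent Bernoulli variables~\cite{VM83}. Hence it obeys Chernoff's bounds, and $\E z^X\le e^{(z-1)p|U|}$ for $z>0$. Its variance is $|U|p(1-p)(n-|U|)/(n-1)$. Consequently,
\begin{equation}\label{eq:clt}
\text{if } p|U|=(2+o(1))\ell, \text{ then } \frac{X-p|U|}{\sigma}\to N(0,1) \text{ in distribution and in all moments.}
\end{equation}

\subsection{Detecting the clique}\label{sec:alg_det}

Let $m:=\lfloor\sqrt{2q(x)}\rfloor$, so that $pm=2\ell+x\sigma+O(1)$ and $m\le n$ for large $n$. We query all $\binom m2\le q(x)$ pairs in $[m]$. Put
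\[
s_0:=\lceil 2\log m+4\log\ell\rceil=2\ell+O(\log\ell).
\]

\begin{lemma}\label{lem:seed}
Under $\p_0$, with high probability $[m]$ contains no clique of size $s_0$. Under $\p_1$, with probability $\Phi(x)+o(1)$ the set $K\cap[m]$ has size at least $s_0$ and is the unique largest clique in $[m]$.
\end{lemma}

\begin{proof}
Under $\p_0$, the expected number of cliques of size $s_0$ is at most $(m2^{-(s_0-1)/2})^{s_0}=o(1)$. Under $\p_1$, the event $|K\cap[m]|\ge s_0$ has probability $\Phi(x)+o(1)$ by~\eqref{eq:clt}. Condition on $K$, with $|K\cap[m]|=s\ge s_0$. The expected number of other cliques of size $s$ in $[m]$ is at most
\[
\sum_{j=1}^s\binom sj\binom mj2^{-j(s-j)-\binom j2}\le\sum_{j\ge1}\big(sm2^{-(s-1)/2}\big)^j=O(1/\ell).
\]
If there is no other clique of size $s$, then there is no larger one either.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}\eqref{det:ub}]
Output $1$ exactly when $[m]$ contains a clique of size $s_0$, and apply Lemma~\ref{lem:seed}.
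\end{proof}

\subsection{Finding the clique}\label{sec:alg_rec}

When $k\le n^{2/3}$, it is enough to test each vertex against known clique vertices until a non-edge appears. For larger $k$ this spends too much on the vertices of $K$. We then test new vertices against recent candidates, which we call \emph{anchors}. An anchor outside $K$ rejects about half of the clique vertices assigned to it, so the number of survivors checks the anchor at no extra cost. The next lemma carries this out. Let $h:=\lceil2\log n\rceil$.

\begin{lemma}\label{lem:blocks}
Let $k>n^{2/3}$, let $n_0:=\lceil10p^{-1}\log n\rceil$, and fix $\eta>0$. There is an algorithm that, given $K\cap[n_0]$, with high probability finds $K$ using at most $\Delta+\eta k\log n$ queries.
\end{lemma}

\begin{proof}
Let $\kappa:=1/(2\ln2)$, let $\delta\in(0,1/20)$ be a small constant, and set
\[
a:=\lceil\ell+\delta\log n\rceil,\qquad d:=(1+5\delta)\log n-(2-\kappa)\ell,\qquad b:=\lceil d/p\rceil .
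\]
Since $\ell\le\frac13\log n$, we have $a\le\frac12\log n\le(1-\delta)d$ and $d\le2\log n$.

With high probability $|K\cap[n_0]|\ge5\log n$, and we work on this event. To \emph{audit} a vertex outside $[n_0]$ is to query it against the $h$ smallest elements of $K$; it passes if all these pairs are edges. With probability at least $1-1/n$, no vertex outside $K$ would pass. We may therefore analyze the algorithm as if an audit were a call, of cost $h$, to an exact membership oracle for $K$ that reveals no edges.

Fix $A_0\subseteq K\cap[n_0]$ of size $\lceil d\rceil$. Split $[n]\setminus[n_0]$ into at most $n/b\le k/d$ blocks of size $b$ and a remainder of size less than $b$. We keep a list $A$ of anchors with $(1-\delta)d\le|A|\le(1+\delta)d$, starting from $A=A_0$. Each block $B$ is processed in turn as follows.
\begin{itemize}
\item \textbf{Step 1.} Index the anchors modulo $|A|$, and assign to the $j$th vertex of $B$ the anchors $j,\dots,j+a-1$. Query each vertex against its anchors one by one, stopping at the first non-edge. Let $C$ be the set of \emph{survivors}, the vertices that meet no non-edge. Let $T_u\subseteq B$ be the set of vertices to which the anchor $u$ is assigned.
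\item \textbf{Step 2.} Audit each anchor $u$ with $|C\cap T_u|<(1-3\delta)a$. If one of them fails, audit all of $A\cup B$, accept the vertices that pass, set $A:=A_0$, and go to the next block. Otherwise accept all of $A$.
\item \textbf{Step 3.} If $(1-\delta)d\le|C|\le(1+\delta)d$, query all pairs in $C$, and if $C$ is a clique, set $A:=C$. In all other cases audit all of $C$, accept the vertices that pass, and set $A:=A_0$.
\end{itemize}
At the end we audit the last list $A$ and the remainder, and accept the vertices that pass. The output consists of $K\cap[n_0]$ and the accepted vertices.

The set $T_u$ is determined by the block, by $|A|$, and by the index of $u$. For each block it thus belongs to a deterministic family $\cT$ of $O(\log^2n)$ sets. Its size differs from $ab/|A|$ by at most $a$, so for large $n$,
\begin{equation}\label{eq:T}
(1-2\delta)a\le p|T|\le(1+2\delta)a\qquad\text{for all }T\in\cT .
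\end{equation}

\emph{Correctness.} If $A\subseteq K$, then all of $K\cap B$ survives. Hence the output is $K$ unless, for some block, an anchor $u\notin K$ escapes the audit in Step 2. To become an anchor, a vertex outside $K$ must receive $a$ positive answers in Step 1 and at least $(1-\delta)d-1$ more in Step 3. Given $K$, the list used for a particular block therefore contains such a vertex with probability at most
\[
\phi:=b\,2^{-a-(1-\delta)d+1}.
\]
Now condition on $K$ and on the history before this block, and suppose that $u\notin K$ is an anchor with $T_u=T$. The vertices of $T$ survive independently, those in $K$ with probability at most $1/2$ and the others with probability $2^{-a}$. By Markov's inequality for $2^{|C\cap T|}$, the anchor escapes with probability at most
\[
2^{-(1-3\delta)a}\,(3/2)^{|K\cap T|}\,(1+2^{-a})^{b}.
\]
Here $b2^{-a}=n^{-\Omega(1)}$, and $\E(3/2)^{|K\cap T|}\le e^{p|T|/2}\le2^{\kappa(1+2\delta)a}$ by~\eqref{eq:T}. We sum over $T\in\cT$, average over $K$, and sum over the blocks. The probability of an escape is then at most
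\[
O(\log^2n)\,\frac nb\,\phi\,2^{-(1-\kappa-5\delta)a}
=O(\log^2n)\,n\,2^{-(2-\kappa)a-d+\delta d+5\delta a}
=O\big(n^{-\delta/2}\log^2n\big).
\]

\emph{Number of queries.} In Step 1, a vertex outside $K$ receives fresh fair coin flips until its first non-edge. These vertices together cost at most $2n+O_P(\sqrt n)$. The vertices of $K$ cost at most $ka$ in Step 1, and the pairs queried in Step 3 cost at most $(k/d)(1+\delta)^2d^2/2$. The last two amounts add up to
\[
k\Big(\ell+\frac{\log n-(2-\kappa)\ell}{2}\Big)+O(\delta k\log n)=\frac k2\log n+\frac{k\ell}{4\ln2}+O(\delta k\log n),
\]
with an absolute implied constant. As $\delta$ can be taken small, it remains to show that the expected number of audits is $o(k)$.

A block with $A\not\subseteq K$ causes $O(b)$ audits. This contributes $O(b\phi)=O(b^22^{-2a})=o(1)$ per block in expectation. A block with $A\subseteq K$ causes no audit unless $\big||K\cap B|-d\big|>\delta d$, or $|K\cap T|<(1-3\delta)a$ for some $T\in\cT$, or a vertex outside $K$ survives. These events have probability $n^{-\Omega(1)}$, by Chernoff's bounds, \eqref{eq:T}, and $b2^{-a}=n^{-\Omega(1)}$. Such a block causes at most $|A|+|C|$ audits, and this variable has second moment $O(\log^2n)$. By the Cauchy--Schwarz inequality, the contribution is again $o(1)$ per block. Finally, there are $O(b)=o(k)$ audits at the end.
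\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}\eqref{rec:ub}]
Query all pairs in $[m]$ and let $C$ be a largest clique there. For $v=m+1,m+2,\dots$, query $v$ against the $\min\{|C|,h\}$ smallest elements of $C$, stopping at the first non-edge, and add $v$ to $C$ if there is none.

On the event of Lemma~\ref{lem:seed}, this procedure maintains $C=K\cap[v]$ unless some $v\notin K$ with $i:=|K\cap[v]|\ge s_0$ is adjacent to the $\min\{i,h\}$ smallest elements of $K$. For each $i$, the expected number of $v\notin K$ with $|K\cap[v]|=i$ is $(n-k)/(k+1)\le1/p$. So such a vertex exists with probability at most
\[
\sum_{i\ge s_0}p^{-1}2^{-i}+n2^{-h}=o(1).
\]

If $k>n^{2/3}$, we stop at $v=n_0$, having spent at most $q(x)+n_0h=q(x)+o(k)$ queries. We then apply Lemma~\ref{lem:blocks} with $\eta/2$ in place of $\eta$.

If $k\le n^{2/3}$, we define $m$ using a constant $x'<x$ in place of $x$, and we continue until $v=n$. The cost is at most $q(x')+2n+O_P(\sqrt n)+kh$. Since $\sqrt n+kh=o(\rho)$, this is at most $q(x)+2n$ with high probability. The success probability is at least $\Phi(x')-o(1)$, and we let $x'$ tend to $x$ slowly.

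In both cases, aborting when the budget is exhausted changes the success probability by $o(1)$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We compare the planted model with a truncated variant, in which the clique influences the answers only as long as the queries inside it form a sparse graph. We first show that in this variant the answers reveal almost nothing, either about the hypothesis or about simple statistics of $K$. We then use these statistics to bound the probability that the truncation ever takes effect.

Our bounds hold for every sequence of deterministic algorithms, and hence uniformly over such algorithms. Averaging then extends them to randomized ones. So fix a deterministic algorithm that makes exactly $q=q(x)$ distinct queries $e_1,\dots,e_q$. Both models are invariant under relabeling, so we may assume that vertices make their first appearance in increasing order. All queries then lie in $[n']$, where $n':=\min\{n,2q\}\le p^{-3}$. Let $\chi_t=1$ if $e_t$ is an edge and $\chi_t=-1$ otherwise. We call $(\chi_1,\dots,\chi_q)$ the \emph{transcript}. Let $Q$ be the graph formed by all the queries, whatever their answers. We will often use that $qp^2=O(\ell^2)$.

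Set
\[
\theta:=\ell-6\log\ell,\qquad D:=\ell^3/p .
\]
A graph is \emph{sparse} if it has at most $\ell^3$ edges and each vertex set $A$ spans at most $\theta|A|$ of them. The query $e_t$ is \emph{regular} if each of its endpoints lies in at most $D$ of $e_1,\dots,e_t$. For $J\subseteq[n]$ we define edge sets $F_t(J)$, starting from $F_0(J)=\emptyset$. Call $e_t$ \emph{eligible} for $J$ if it is regular and $F_{t-1}(J)\cup\{e_t\}$ is sparse, and put
\[
F_t(J):=\begin{cases}F_{t-1}(J)\cup\{e_t\}&\text{if $e_t$ is eligible for $J$ and $e_t\subseteq J$,}\\ F_{t-1}(J)&\text{otherwise.}\end{cases}
\]
Note that $F_t(J)$ is determined by $J$ and $\chi_1,\dots,\chi_{t-1}$.

Let $\mu$ be the uniform distribution on $k$-sets. In the \emph{truncated model} we draw $K$ from $\mu$, set $\chi_t=1$ if $e_t\in F_t(K)$, and let $\chi_t$ be a fair sign otherwise. Define
\[
L_t(J):=\prod_{s\le t:\ e_s\in F_s(J)}(1+\chi_s),\qquad Z_t(S):=\E_{K\sim\mu}\big[\one\{S\subseteq K\}L_t(K)\big],
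\]
where the expectation is taken with the transcript fixed. Both are nonnegative martingales under $\p_0$. In the truncated model, the transcript has density $Z_q(\emptyset)$ with respect to $\p_0$. We write $\pi$ for the conditional law of $K$ given the transcript, so that $\pi(S\subseteq K)=Z_q(S)/Z_q(\emptyset)$.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\cD$ be the event that $Q[K]$ is not sparse or that $K$ contains a vertex of degree more than $D$ in $Q$. For every event $\cE$ determined by $K$ and the transcript,
\[
\p_1(\cE)\ge\E_0\big[Z_q(\emptyset)\,\pi(\cE\setminus\cD)\big].
\]
\end{lemma}

\begin{proof}
Outside $\cD$, every query inside $K$ belongs to $F_q(K)$. So each outcome outside $\cD$ has the same probability under $\p_1$ as in the truncated model. The right-hand side is the probability of $\cE\setminus\cD$ in the truncated model.
\end{proof}

An adaptive algorithm may direct its queries to wherever the posterior is largest. We therefore need to bound $Z_t(S)$ for all small sets $S$ at once, and for this we use high moments. These are easier to handle under a product prior. Let $Y_t(S):=\E_JL_t(J)$, where $J$ contains $S$ and contains each other vertex independently with probability $p$.

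\begin{lemma}\label{lem:moments}
For fixed positive integers $r$ and $\nu$, we have $\E_0[Y_q(S)^\nu]=O(1)$ uniformly over $|S|\le r$.
\end{lemma}

\begin{proof}
Let $J_1,\dots,J_\nu$ be independent copies of $J$, and let $\nu_t$ be the number of $i$ with $e_t\in F_t(J_i)$. Let $\p^*$ be the law under which $\chi_t=1$ if $\nu_t\ge1$ and $\chi_t$ is a fair sign otherwise. Since $(1+\chi_t)^j=2^{j-1}(1+\chi_t)$ for $j\ge1$,
\[
\E_0[Y_q(S)^\nu]=\E^*\big[2^{\sum_t(\nu_t-1)_+}\big].
\]
Let $V_i(t)$ consist of $S$ and the endpoints of the edges in $F_t(J_i)$, and let $V(t):=\bigcup_iV_i(t)$. We measure the overlap of these sets by
\[
W_t:=\sum_i|V_i(t)\setminus S|-|V(t)\setminus S|.
\]
Then $W_q=\sum_i|A_i|$, where $A_i:=\big(V_i(q)\cap\bigcup_{j<i}V_j(q)\big)\setminus S$. An edge of $F_q(J_i)$ that also belongs to some $F_q(J_j)$ with $j<i$ lies inside $A_i\cup S$. As $F_q(J_i)$ is sparse, there are at most $\theta|A_i|+r|A_i|+r^2$ such edges. Hence
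\[
\sum_t(\nu_t-1)_+\le(\theta+r)W_q+\nu r^2 .
\]
It is thus enough to show that $\E^*z^{W_q}=O(1)$ for $z:=2^{\theta+r}$. Note that $pz=2^r\ell^{-6}\le1$ for large $n$.

Let $\cG_t$ be generated by $\chi_1,\dots,\chi_t$ and $F_t(J_1),\dots,F_t(J_\nu)$. Given $J_1,\dots,J_\nu$, the probability of an atom of $\cG_{t-1}$ is a constant times a product of $\nu$ indicators. The $i$th indicator says that $J_i\supseteq V_i(t-1)$, and that $J_i$ contains none of the earlier queries that were eligible for it but were not added. So, given $\cG_{t-1}$, the sets $J_i\setminus V_i(t-1)$ are independent, and each follows a product measure conditioned on a decreasing event. Harris's inequality~\cite{Har60} states that under a product measure an increasing event and a decreasing event are negatively correlated. Therefore
\[
\p^*(e_t\subseteq J_i\mid\cG_{t-1})\le p^{|e_t\setminus V_i(t-1)|}.
\]

Suppose that $e_t$ is regular, and let $f_t:=|e_t\setminus V(t-1)|$. For a nonempty $I\subseteq[\nu]$, let $a_I:=\sum_{i\in I}|e_t\setminus V_i(t-1)|$. The conditional probability that $e_t$ is added exactly for the indices in $I$ is at most $p^{a_I}$. In that case $W_t-W_{t-1}=a_I-f_t\ge0$. It follows that
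\[
\E^*\big[z^{W_t-W_{t-1}}\mid\cG_{t-1}\big]\le1+\sum_{I:\ a_I>f_t}p^{f_t}(pz)^{a_I-f_t}\le1+c_t,\qquad c_t:=2^\nu\,pz\,p^{f_t}.
\]
If $e_t$ is not regular, then $W_t=W_{t-1}$ and we put $c_t:=0$. Thus $z^{W_t}\exp(-\sum_{s\le t}c_s)$ is a supermartingale that starts at $1$.

We always have $|V(q)|\le v:=r+2\nu\ell^3$. So at most $v^2$ regular queries have $f_t=0$, and at most $vD$ have $f_t=1$. On every outcome, then,
\[
\sum_tc_t\le2^{\nu+r}\ell^{-6}\big(v^2+vDp+qp^2\big)=O(1),
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sup}
Fix $r$. With high probability under $\p_0$, we have $Z_t(S)\le p^{|S|-1/20}$ for all $t\le q$ and all $S\subseteq[n']$ with $|S|\le r$.
\end{lemma}

\begin{proof}
We first compare the two priors for a fixed transcript. Let $j:=\lceil r+2\ell^3\rceil$, and let $k'$ be an integer with $k-k/(2j)\le k'\le k$. Given $K\supseteq S$, a uniformly random $k'$-subset $K'$ of $K$ contains $S$ and all endpoints of $F_t(K)$ with probability at least $1/2$. When it does, induction on time gives $F_t(K')=F_t(K)$, and so $L_t(K')=L_t(K)$. Hence the analogue of $Z_t(S)$ for sets of size $k'$ is at least $Z_t(S)/2$.

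Averaging these analogues over $k'\sim\mathrm{Bin}(n,p)$ gives $p^{|S|}Y_t(S)$. This binomial law has median $k$, and its mass function increases on $\{0,\dots,k\}$. Our range for $k'$ consists of at least $(k+1)/(2j)$ integers at the top of that set, so it has probability at least $1/(4j)$. We conclude that
\[
Z_t(S)\le8j\,p^{|S|}\,Y_t(S).
\]
By Doob's inequality and Lemma~\ref{lem:moments}, $\p_0(\max_tY_t(S)>p^{-1/40})=O(p^{\nu/40})$. There are $O(p^{-3r})$ sets $S$. Taking $\nu>120r$ and noting that $8j\le p^{-1/40}$ for large $n$ completes the proof.
\end{proof}

Next we turn this crude bound into precise information about $\pi$. Define the set of \emph{heavy} vertices by
\[
\Vh:=\{v:\deg_Q(v)\ge1/(p\ell^3)\}.
\]
For large $n$ we have $|\Vh|\le2qp\ell^3\le N:=\ell^6/p$. Write $\xi_v:=\one\{v\in K\}$. A \emph{pattern count} of order $s$ is a function of $K$ of the form
\[
\Psi=\sum_{v_1,\dots,v_s\text{ distinct}}\ \prod_{i=1}^sg_i(v_i)\xi_{v_i}\prod_{\{i,j\}\in E}\one\{v_iv_j\in Q\},
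\]
where $E$ is a graph on $[s]$ and the functions $g_i:[n]\to[0,1]$ vanish outside $\Vh$. They may depend on the transcript. A transcript is \emph{$r$-typical} if the following hold.
\begin{itemize}
\item[(T1)] $|Z_q(\emptyset)-1|\le p^{1/3}$.
\item[(T2)] $\pi(S\subseteq K)\le9p^{|S|}$ for all $S\subseteq[n']$ with $|S|\le3$.
\item[(T3)] $|\E_\pi\Psi-\E_\mu\Psi|\le p^{1/4}$ for all pattern counts $\Psi$ of order at most $r$.
\end{itemize}

\begin{lemma}\label{lem:typical}
For each fixed $r\ge3$, the transcript is $r$-typical with high probability under $\p_0$.
\end{lemma}

\begin{proof}
We have $Z_t(S)-Z_{t-1}(S)=\chi_ta_t(S)$, where
\[
a_t(S):=\E_{K\sim\mu}\big[\one\{S\subseteq K,\ e_t\in F_t(K)\}L_{t-1}(K)\big].
\]
This coefficient is predictable, is zero unless $e_t$ is regular, and satisfies $0\le a_t(S)\le Z_{t-1}(S\cup e_t)$. Let $\wh a_t(S):=\min\{a_t(S),p^{|S\cup e_t|-1/20}\}$. By Lemma~\ref{lem:sup} applied with $r+2$, with high probability $\wh a_t(S)=a_t(S)$ for all $t$ and all $S\subseteq[n']$ with $|S|\le r$.

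We use Azuma's inequality in the following form: if the $c_t$ are predictable and $\sum_tc_t^2\le v$ on every outcome, then $\p_0(\max_t|\sum_{s\le t}\chi_sc_s|\ge y)\le2e^{-y^2/(2v)}$. We apply it twice.

First consider the queries that are not contained in $S$. At most $rD$ regular queries meet $S$, so
\[
\sum_{t:\ e_t\not\subseteq S}\wh a_t(S)^2\le p^{2|S|-1/10}\big(rDp^2+qp^4\big)=O\big(\ell^3p^{2|S|+9/10}\big).
\]
A union bound over the $O(p^{-3r})$ sets $S$ shows that, with high probability, all of them satisfy
\begin{equation}\label{eq:external}
\max_t\Big|\sum_{s\le t:\ e_s\not\subseteq S}\chi_s\wh a_s(S)\Big|\le p^{|S|+1/3}.
\end{equation}

Second, take $T\subseteq[n']$ with $|T|\le r-2$, and $A,B\subseteq[n']\setminus T$ of size at most $N$. Put
\[
M(T,A,B):=\sum_t\chi_t\,\wh a_t(T\cup e_t)\,\big|\{(u,v)\in A\times B:\{u,v\}=e_t\}\big|.
\]
The squares of the coefficients sum to at most $4qp^{2|T|+4-1/10}=O(\ell^2p^{2|T|+19/10})$. Hence the inequality
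\begin{equation}\label{eq:internal}
|M(T,A,B)|\le p^{|T|+1/3}
\end{equation}
fails with probability at most $2\exp(-p^{-6/5})$ for large $n$. There are only $\exp(O(\ell^7/p))$ triples $(T,A,B)$, so with high probability~\eqref{eq:internal} holds for all of them.

Assume now that $\wh a_t=a_t$ as above and that~\eqref{eq:external} and~\eqref{eq:internal} hold. Taking $S=\emptyset$ in~\eqref{eq:external} gives (T1). If $|S|\le3$, then at most three queries lie inside $S$, and each of them at most doubles $Z_t(S)$. Together with $Z_0(S)\le p^{|S|}$ and~\eqref{eq:external}, this gives $Z_q(S)\le(8+o(1))p^{|S|}$, and (T2) follows.

For (T3), multilinearity allows us to assume that each $g_i$ is an indicator. Then $Z_q(\emptyset)\E_\pi\Psi-\E_\mu\Psi$ is the sum of $\sum_t\chi_ta_t(\{v_1,\dots,v_s\})$ over all tuples that meet the constraints of the pattern. By~\eqref{eq:external}, the terms with $e_t\not\subseteq\{v_1,\dots,v_s\}$ contribute at most $N^sp^{s+1/3}$ in absolute value.

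Now fix $i<j$ and consider the terms with $e_t=\{v_i,v_j\}$. Fix the other $s-2$ vertices, and let $T$ be the set that they form. The constraint $v_iv_j\in Q$, if present, holds automatically. The remaining constraints on $v_i$ and $v_j$ say that $v_i\in A$ and $v_j\in B$ for some $A,B\subseteq\Vh\setminus T$. So these terms sum to $M(T,A,B)$. Over all choices of $i$, $j$, and the other vertices, \eqref{eq:internal} bounds their contribution by $\binom s2N^{s-2}p^{s-2+1/3}$.

Since $Np=\ell^6$ and $\E_\mu\Psi\le(Np)^s$, these bounds and (T1) give $|\E_\pi\Psi-\E_\mu\Psi|=O(\ell^{6r}p^{1/3})$. This proves (T3).
\end{proof}

Choose $r_n\to\infty$ so slowly that the transcript is $r_n$-typical with high probability under $\p_0$, and call such transcripts \emph{typical}. A product of pattern counts is a sum of boundedly many pattern counts, as one sees by splitting according to which vertices coincide. So (T3) has the following consequence for typical transcripts.
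\begin{itemize}
\item[(T4)] A polynomial of bounded degree, in boundedly many pattern counts of bounded order and with coefficients of size at most $\ell^{O(1)}$, has the same expectation under $\pi$ and under $\mu$ up to $o(1)$.
\end{itemize}

The next lemma is the source of the Gaussian profile. Its proof shows that $\cD$ is unlikely unless the degrees of $Q$ resemble those of a complete graph on about $2\ell/p$ vertices.

\begin{lemma}\label{lem:dense}
Uniformly over typical transcripts, $\pi(\cD)\le\Phi(x)+o(1)$.
\end{lemma}

\begin{proof}
Fix a sequence of typical transcripts. Then $Q$ is deterministic, and all probabilities below refer to $K\sim\pi$. Write $e(A)$ for the number of edges of $Q$ inside $A$.

By (T2) and Markov's inequality, each of the following three events has probability $O(1/\ell)$:
\begin{itemize}
\item $K$ contains a vertex of degree more than $D$ (the probability is at most $18pq/D$);
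\item $e(K)>\ell^3$ (at most $9qp^2/\ell^3$);
\item a vertex of $K\setminus\Vh$ has two neighbors in $Q[K]$ (at most $9p^3\sum_{v\notin\Vh}\deg_Q(v)^2\le18qp^2/\ell^3$).
\end{itemize}
A minimal set $A$ with $e(A)>\theta|A|$ induces a graph of minimum degree more than $\theta$. It therefore suffices to bound the probability of the event
\[
\cE:=\{\text{some }A\subseteq K\cap\Vh\text{ has }e(A)>\theta|A|\}.
\]
Passing to a subsequence, we may assume that $\pi(\cE)$ is bounded away from zero.

\emph{Step 1: Removing large degrees.} Let $B:=\{v:\deg_Q(v)>10\ell/p\}$ and $Q':=Q[\Vh\setminus B]$. Put
\[
b:=|K\cap B|,\qquad\beta:=p|B|,\qquad e':=|E(Q'[K])|,\qquad\lambda:=p^2|E(Q')|,\qquad w_v:=p\deg_{Q'}(v),
\]
where vertices outside $\Vh\setminus B$ have degree zero in $Q'$. Thus $0\le w_v\le10\ell$ and $p\sum_vw_v=2\lambda$. At least $5\ell|B|/p$ edges of $Q$ meet $B$, so
\begin{equation}\label{eq:budget}
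\lambda+5\ell\beta\le qp^2\le2\ell^2+2x\ell\sigma .
\end{equation}
Suppose that $A$ witnesses $\cE$ and that $b<\theta$. The set $A':=A\setminus B$ has $e(A')\ge e(A)-b|A|$. Since also $e(A')\le|A'|^2/2$, we obtain
\begin{equation}\label{eq:Aprime}
e'\ge e(A')>(\theta-b)|A'|\qquad\text{and}\qquad|A'|>2(\theta-b).
\end{equation}
In particular $e'\ge2(\theta-b)^2$. Hence, whether or not $b<\theta$,
\begin{equation}\label{eq:necessary}
e'+4\ell b\ge2\theta^2=2\ell^2-o(\ell^{3/2})\qquad\text{on }\cE .
\end{equation}

\emph{Step 2: Second moments.} Let $\bar\xi_v:=\xi_v-p$, and define
\[
\Gamma:=\sum_{uv\in E(Q')}\bar\xi_u\bar\xi_v=e'-\lambda-\sum_vw_v\bar\xi_v,\qquad
\Lambda:=\sum_{v\in K}\big(\deg_{Q'[K]}(v)-w_v\big)^2 .
\]
We claim that, for every $g:[n]\to[0,10\ell]$ that vanishes outside $\Vh$,
\begin{equation}\label{eq:second}
\E_\pi\Big(\sum_vg(v)\bar\xi_v\Big)^2\le p\sum_vg(v)^2+o(1),\qquad\E_\pi\Gamma^2=O(\ell^2),\qquad\E_\pi\Lambda=O(\ell^2).
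\end{equation}
By (T4), it is enough to check these under $\mu$. The first follows from the variance formula for sampling without replacement.

For the second, write $m_{ij\cdots}:=\E_\mu[\bar\xi_1^{\,i}\bar\xi_2^{\,j}\cdots]$. We have $m_4=O(p)$ and $m_{22}=O(p^2)$. The identity $\sum_v\bar\xi_v=0$ gives
\[
m_4+(n-1)m_{31}=0,\qquad m_{31}+m_{22}+(n-2)m_{211}=0,\qquad3m_{211}+(n-3)m_{1111}=0 .
\]
So $m_{211}=O(p^2/n)$ and $m_{1111}=O(p^2/n^2)$. It follows that $\E_\mu\Gamma^2\le q\,(m_{22}+2n|m_{211}|+n^2|m_{1111}|)=O(\ell^2)$.

For the third, condition on $v\in K$. Then $\deg_{Q'[K]}(v)$ is hypergeometric, with variance at most $w_v$ and with mean within $\min\{1,w_v\}$ of $w_v$. Hence $\E_\mu\Lambda\le2p\sum_vw_v=4\lambda$. This proves~\eqref{eq:second}.

\emph{Step 3: The degrees of $Q'$.} By~\eqref{eq:budget}, we have $\beta=O(\ell)$ and $p\sum_vw_v^2\le20\ell\lambda=O(\ell^3)$. So~\eqref{eq:second} gives
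\[
b=\beta+O_P(\sqrt\beta+1),\qquad e'=\lambda+O_P(\ell^{3/2}).
\]
Using~\eqref{eq:budget} again, we get $e'+4\ell b\le2\ell^2-\ell\beta+O_P(\ell^{3/2})$. Since~\eqref{eq:necessary} holds with probability bounded away from zero, we must have $\beta=O(\sqrt\ell)$.

It follows that, with probability bounded away from zero, $\cE$ occurs together with
\[
b\le\ell^{2/3},\qquad e'\le2\ell^2+\ell^{5/3},\qquad\Lambda\le\ell^{7/3}.
\]
In that case~\eqref{eq:Aprime} shows that $|A'|=2\ell+O(\ell^{2/3})$ and that $Q'[A']$ has average degree at least $2\ell-O(\ell^{2/3})$. Its maximum degree is less than $|A'|$. So all but $O(\ell^{5/6})$ vertices of $A'$ have degree at least $2\ell-\ell^{5/6}$ in $Q'[K]$. By the bound on $\Lambda$, at most $\ell^{2/3}$ of those vertices lie outside the deterministic set
\[
U:=\{v:w_v\ge w\},\qquad\text{where }w:=2\ell-2\ell^{5/6}.
\]
Thus $X:=|K\cap U|$ is at least $(2-o(1))\ell$ with probability bounded away from zero. On the other hand, $p|U|\le2\lambda/w\le(2+o(1))\ell$, and $X=p|U|+O_P(\sqrt\ell)$ by~\eqref{eq:second}. Therefore
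\begin{equation}\label{eq:U}
p|U|=(2+o(1))\ell .
\end{equation}

\emph{Step 4: Conclusion.} The function $g(v):=w_v-w\one\{v\in U\}$ takes values in $[0,10\ell]$. By~\eqref{eq:budget} and~\eqref{eq:U}, it satisfies $p\sum_vg(v)=2\lambda-wp|U|=o(\ell^2)$. Hence $p\sum_vg(v)^2=o(\ell^3)$, and~\eqref{eq:second} yields
\[
e'=\lambda+w(X-p|U|)+\sum_vg(v)\bar\xi_v+\Gamma=\lambda+2\ell(X-p|U|)+o_P(\ell^{3/2}).
\]
We also have $\ell b=\ell\beta+o_P(\ell^{3/2})$, because $\beta=O(\sqrt\ell)$. So~\eqref{eq:budget} gives
\[
e'+4\ell b\le2\ell^2+2x\ell\sigma+2\ell(X-p|U|)+o_P(\ell^{3/2}).
\]
Comparing with~\eqref{eq:necessary}, we see that $(X-p|U|)/\sigma\ge-x-o_P(1)$ on $\cE$. By~\eqref{eq:clt}, \eqref{eq:U}, and (T4), every moment of $(X-p|U|)/\sigma$ under $\pi$ converges to the corresponding moment of $N(0,1)$. This variable is therefore asymptotically standard normal, and $\pi(\cE)\le\Phi(x)+o(1)$.
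\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}\eqref{det:lb}]
The event $\{\cA=0\}$ is determined by the transcript. Apply Lemma~\ref{lem:reduction} to it, and keep only the typical transcripts. By (T1) and Lemma~\ref{lem:dense},
\[
\p_1(\cA=0)\ge\E_0\big[\one\{\cA=0\}Z_q(\emptyset)(1-\pi(\cD))\big]\ge(1-\Phi(x))\,\p_0(\cA=0)-o(1).
\]
Adding $\p_0(\cA=1)$ to both sides gives the bound on the risk.
\end{proof}

It remains to prove the lower bound for recovery. We may assume that $\eta\le1/2$, and that the estimator is deterministic, outputs a $k$-set, and makes exactly
\[
q_1:=\lfloor q(x)+\Delta-\eta k\log n\rfloor
\]
distinct queries. In the next two lemmas, the transcript $\tau$ consists of all $q_1$ answers, and $e(J)$ counts all queries inside $J$. If the planted set is $J$, of any size, then $\tau$ has probability
\begin{equation}\label{eq:likelihood}
P_J(\tau)=2^{-q_1+e(J)}\,\one\{\text{no query inside $J$ has a negative answer}\}.
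\end{equation}
Call a query \emph{outer}, \emph{crossing}, or \emph{inner} if it has zero, one, or two endpoints in $K$. Let $\Ncr$ and $\Nin$ be the numbers of crossing and inner queries, and let $\cS:=\{\wh K=K\}$. We bound the three kinds of queries separately, so that the bounds can be added.

\begin{lemma}\label{lem:cross}
Let $M$ be the number of vertices outside $K$ that lie in no crossing query with a negative answer. On $\cS$, we have $M=O_P(n/k)$ and $\Ncr\ge2n-O_P(k+n/k)$.
\end{lemma}

\begin{proof}
If $v$ is counted by $M$, then $P_{K\cup\{v\}}(\tau)\ge P_K(\tau)$ by~\eqref{eq:likelihood}. On $\cS$ the transcript determines $K$, so the pair $(\tau,K\cup\{v\})$ determines $K$ and $v$. Hence
\[
\E_1[M\one_\cS]\le\binom nk^{-1}\sum_{|J|=k+1}\sum_\tau P_J(\tau)=\frac{n-k}{k+1}\le\frac nk .
\]
At least $n-k-M$ crossing queries have a negative answer. Given $K$, the answers to successive crossing queries are fair coin flips. By Kolmogorov's inequality, the first $t$ of them include $t/2+O_P(\sqrt n)$ negative answers, uniformly over $t\le2n$. So $\Ncr\ge2(n-k-M)-O_P(\sqrt n)$, and it remains to note that $\sqrt n\le k+n/k$.
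\end{proof}

For the inner queries, we compare $K$ with the sets obtained by deleting one vertex $u$ and adding vertices that were discarded only because of $u$.

\begin{lemma}\label{lem:inner}
If $k>n^{2/3}$, then on $\cS$ we have $\Nin\ge\frac k2\log n+\frac{k\ell}{4\ln2}-o_P(k\log n)$.
\end{lemma}

\begin{proof}
Given $K$, equip each $v\notin K$ with its own infinite sequence of fair coins, and use them in order to answer the crossing queries at $v$. Let $g(v)$ be the number of positive outcomes before the first negative one in this sequence. These variables are independent, and $g(v)=j$ with probability $2^{-j-1}$.

Call $v\notin K$ \emph{simple} if it lies in no outer query and in exactly one crossing query with a negative answer. We claim that on $\cS$ all but $O_P(k\log^2n)$ vertices outside $K$ are simple. Since $k>n^{2/3}$, we have $q_1\le2n+O(k\log^2n)$. By Lemma~\ref{lem:cross}, there are then $O_P(k\log^2n)$ outer queries. The number of negative crossing queries is at most $q_1/2+O_P(\sqrt{q_1})=n+O_P(k\log^2n)$. As $n-k-M$ vertices outside $K$ lie in at least one of them, only $O_P(k\log^2n)$ lie in two or more. Together with the bound on $M$, this proves the claim.

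For $u\in K$, let $d(u)$ be the number of inner queries at $u$, and let $I_u$ be the set of simple vertices whose negative query goes to $u$. If $I\subseteq I_u$, then $J:=(K\setminus\{u\})\cup I$ contains no negative query. By~\eqref{eq:likelihood},
\[
P_J(\tau)\ge P_K(\tau)\,2^{-d(u)}\prod_{v\in I}2^{g(v)} .
\]
On $\cS$, the pair $(\tau,J)$ determines $K$, $u$, and $I$. Summing as in Lemma~\ref{lem:cross}, we find that for every $j\ge0$,
\[
\E_1\Big[\one_\cS\sum_{u\in K}2^{-d(u)}\sum_{I\subseteq I_u,\ |I|=j}\ \prod_{v\in I}2^{g(v)}\Big]\le\binom n{k-1+j}\Big/\binom nk\le2p^{1-j}.
\]
Multiply by $(yp)^j$, where $y:=1-1/\log n$, and sum over $j$. This gives
\[
\E_1\Big[\one_\cS\,\frac1k\sum_{u\in K}2^{-d(u)}\prod_{v\in I_u}\big(1+yp2^{g(v)}\big)\Big]\le\frac{2\log n}{n}.
\]
By Markov's inequality, the quantity in brackets is at most $(\log^2n)/n$ with high probability. When this holds and $\cS$ occurs, the inequality of arithmetic and geometric means yields
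\begin{equation}\label{eq:amgm}
2\Nin=\sum_{u\in K}d(u)\ge k\log n-2k\log\log n+\sum_{v\text{ simple}}\log\big(1+yp2^{g(v)}\big).
\end{equation}

Consider the integers $j$ with $0\le j\le\ell-3\log\log n$. For these we have $n2^{-j}\ge k\log^3n$. By Chernoff's bounds and the claim above, on $\cS$ there are $(1-o_P(1))n2^{-j-1}$ simple vertices with $g(v)=j$, simultaneously for all such $j$. Since $p2^j\le\log^{-3}n$, each of them contributes $(1-o(1))p2^j/\ln2$ to the last sum in~\eqref{eq:amgm}. Each such $j$ thus contributes $(1-o_P(1))k/(2\ln2)$, and the sum is at least $k\ell/(2\ln2)-o_P(k\log n)$. This bound is trivial if there is no such $j$. Substituting it into~\eqref{eq:amgm} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}\eqref{rec:lb}]
Fix $x'>x$. It suffices to show that $\p_1(\cS)\le\Phi(x')+o(1)$. We apply Lemmas~\ref{lem:reduction}--\ref{lem:dense} with $x'$ in place of $x$, and distinguish two cases.

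Suppose first that $q_1\le q(x')$, and pad the algorithm to $q(x')$ queries. Since $q_1\ge n$, we have $n'=n$. For a typical transcript, (T2) applied to one vertex of $\wh K$ gives $\pi(\cS)\le9p$. Lemmas~\ref{lem:reduction} and~\ref{lem:dense} then give $\p_1(\cS^c)\ge1-\Phi(x')-o(1)$.

Suppose next that $q_1>q(x')$, and consider the first $q(x')$ queries. If their transcript is typical, then by (T2) the expected number of them that meet $K$ under $\pi$ is at most $18pq(x')=o(\rho)$. We combine Markov's inequality with Lemmas~\ref{lem:reduction} and~\ref{lem:dense}. This gives an event $\cE$, with $\p_1(\cE)\ge1-\Phi(x')-o(1)$, on which there are at least $q(x')-o(\rho)$ outer queries.

On $\cS$ we also have
\[
\Ncr+\Nin\ge\Delta-o_P(k\log n+\rho).
\]
For $k>n^{2/3}$ this follows from Lemmas~\ref{lem:cross} and~\ref{lem:inner}. For $k\le n^{2/3}$ it follows from Lemma~\ref{lem:cross} alone, because then $\Delta-2n=o(\rho)$. So on $\cE\cap\cS$ the total number of queries is at least $q(x')+\Delta-o_P(k\log n+\rho)$. But
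\[
q(x')+\Delta-q_1\ge q(x')-q(x)+\eta k\log n=\Omega(k\log n+\rho).
\]
Hence $\p_1(\cE\cap\cS)=o(1)$, and $\p_1(\cS)\le\Phi(x')+o(1)$.
\end{proof}

\end{document}
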